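# SHARP ANGLE CONDITIONS FOR QUASICONVEX DESCENT OVER RIEMANNIAN MANIFOLDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine how far the directions of the Armijo descent method may deviate from the negative gradient without losing convergence of the iterates. The objective is a $C^1$ quasiconvex function with a minimizer on a complete $n$-dimensional Riemannian manifold. The angle of deviation at step $k$ is at most $\varepsilon_k$, where $\{\varepsilon_k\}$ is nonincreasing. Under nonnegative curvature, convergence to a stationary point is guaranteed exactly when $\sum\varepsilon_k/k<\infty$ for $n=2$, and exactly when $\sum\varepsilon_k^{3/2}k^{-1/2}<\infty$ for $n\ge3$. For sequences with a cluster point, under arbitrary curvature, the exact conditions are $\sum\varepsilon_k/k<\infty$ and $\sum\varepsilon_k^3<\infty$, respectively. If we assume only that the curvature is bounded below, $\varepsilon_k=k^{-a}$ guarantees convergence exactly when $a\ge1/2$.

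**KEYWORDS:** Sufficient descent directions, Quasiconvex functions, Riemannian manifolds, Full convergence.

## 1 Introduction

Let $M$ be a connected complete Riemannian manifold of dimension $n\ge2$, and let $f:M\to\mathbb R$ be quasiconvex and of class $C^1$. Our subject is the convergence of descent methods for

$$\min_{x\in M}f(x).\tag{1}$$

When (1) has a solution, steepest descent with Armijo's rule converges to a stationary point. Kiwiel and Murty (1996) proved this in $\mathbb R^n$, and Papa Quiroz et al (2008) proved it under nonnegative sectional curvature. Ferreira et al (2019) treated convex functions under a lower curvature bound. Wang et al (2021) removed the curvature hypothesis for sequences that have a cluster point.

Souza et al stated the result under nonnegative curvature for sufficient descent directions in the sense of Dussault (2000). Their Theorem 4 also requires the opposite of each direction to be normal to the current sublevel set. This forces the direction to be a positive multiple of the negative gradient (Remark 1).

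Directions that really deviate from the negative gradient have been handled under the Kurdyka–Łojasiewicz inequality, see Bento et al (2011). For convex functions, Bonettini and Prato (2015) allow scaling matrices that approach the identity at a summable rate. For quasiconvex functions, the usual quasi-Fejér argument extends to square-summable angles by the Cauchy–Schwarz inequality.

Here we replace the normal cone condition by a nonincreasing bound $\varepsilon_k$ on the angle. We obtain the following conditions for convergence to a stationary point.

| Hypotheses | $n=2$ | $n\ge3$ |
|---|---|---|
| a cluster point exists; any curvature | $\sum\varepsilon_k/k<\infty$ | $\sum\varepsilon_k^3<\infty$ |
| (1) is solvable; curvature $\ge0$ | $\sum\varepsilon_k/k<\infty$ | $\sum\varepsilon_k^{3/2}k^{-1/2}<\infty$ |
| (1) is solvable; curvature bounded below | $\sum(k\varepsilon_k)^{-2}=\infty$ | $\sum(k\varepsilon_k)^{-2}=\infty$ |

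Each condition is necessary: whenever it fails, some problem of the corresponding class has a nonconvergent run. The conditions in the first two rows are also sufficient. In the third row we prove sufficiency when, in addition, $k\varepsilon_k^2$ is positive and nondecreasing and $\varepsilon_k=O(k^{-a})$ for some $a>1/3$. This covers all angles of order $\sqrt{\log k/k}$. The theorem of Souza et al is the case $\varepsilon_k\equiv0$ of the second row.

Three ideas are borrowed. Balls inscribed in sublevel sets are a classical tool for quasiconvex subgradient methods, see Kiwiel (2001). Our length estimate adapts the argument of Zolotov (2018) for self-contracted curves, whose rectifiability on manifolds is due to Daniilidis et al (2018). Two of our examples are built from nested convex sets, in the spirit of Bolte and Pauwels (2022).

Section 2 collects the geometric tools. Section 3 contains the algorithm and the convergence theorems. Section 4 gives the examples that prove necessity.

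## 2 Preliminaries

Curvature always means sectional curvature. Open and closed balls are denoted by $B(x,r)$ and $\bar B(x,r)$. A vector $v\in T_xM$ *points from $x$ to $z$* if $\exp_xv=z$ and $\|v\|=d(x,z)$.

Quasiconvexity means that $f(\gamma(t))\le\max\{f(\gamma(0)),f(\gamma(1))\}$ along every geodesic $\gamma:[0,1]\to M$. Differentiating at $t=0$ gives

$$f(\exp_xw)\le f(x)\quad\Longrightarrow\quad\langle\operatorname{grad}f(x),w\rangle\le0.\tag{2}$$

We use the hinge form of Toponogov's theorem, see Cheeger and Ebin (1975, Chapter 2).

**Theorem 1** *Let the curvature of $M$ be at least $-\kappa^2$, with $\kappa\ge0$. Identify $T_xM$ isometrically with a tangent space of the simply connected space form of curvature $-\kappa^2$, whose distance and exponential map are $\tilde d$ and $\widetilde{\exp}$. If $v$ points from $x$ to $z$, then $d(\exp_xw,z)\le\tilde d(\widetilde{\exp}\,w,\widetilde{\exp}\,v)$ for all $w\in T_xM$.*

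In particular, under nonnegative curvature,

$$d(\exp_xw,z)\le2\|w-v\|,\tag{3}$$

$$d(\exp_xw,z)^2\le\|v\|^2-2\langle w,v\rangle+2\|w\|^2.\tag{4}$$

**Lemma 1** *Let $\bar x\in M$, with no curvature hypothesis. There are $r>0$ and $N\in\mathbb N$ such that $W=B(\bar x,r)$ has the following properties.*

**(a)** *Inequalities (3) and (4) hold whenever $x,z\in W$, $v$ points from $x$ to $z$, and $\|w\|\le4r$.*

**(b)** *For any $y_1,\dots,y_N\in W$ there are $i<j<l$ with $d(y_i,y_l)\ge d(y_j,y_l)+\frac12d(y_i,y_j)$.*

Proof:
For small $r$ and $x,z\in W$, the following standard facts hold. The ball $B(\bar x,5r)$ is strongly convex. On this ball $d(\cdot,z)$ is convex, and $d(\cdot,z)^2$ is smooth with Hessian at most $4$. The map $\exp_x$ is $2$-Lipschitz on $\{\|w\|\le4r\}$. The last two facts give (a).

For (b), identify the tangent spaces with $\mathbb R^n$ by a smooth orthonormal frame. Let $u(x,y)$ be the normalized vector pointing from $x$ to $y$. The frame components of the velocity of a unit speed geodesic vary by $O(r)$ in $W$. Hence $\|u(x,y)+u(y,x)\|\le1/2$ for small $r$.

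Partition the unit sphere into finitely many sets of diameter at most $1/2$, regarded as colors. By Ramsey's theorem, choose $N$ so that every coloring of the pairs of $N-1$ indices with these colors has a monochromatic triangle.

If $y_i=y_j$ for some $i<j<N$, take $l=N$. Otherwise color each pair $i<j<N$ by $u(y_i,y_j)$. A monochromatic triangle $i<j<l$ satisfies $\|u(y_j,y_i)+u(y_j,y_l)\|\le1$, that is, $\langle u(y_j,y_i),u(y_j,y_l)\rangle\le-1/2$. The gradient inequality for the convex function $d(\cdot,y_l)$ at $y_j$ gives (b). ■

The next lemma is a version, with additive errors, of Lemma 11 in Zolotov (2018). We include a short proof based on his weighted sums.

**Lemma 2** *Let $W$ be as in Lemma 1. Let $y_0,\dots,y_m\in W$ and $\eta_i>0$ satisfy $d(y_{i+1},y_j)\le d(y_i,y_j)+\eta_i$ for all $i<j$. Then, with $C$ depending only on $N$,*

$$\sum_{i<m}d(y_i,y_{i+1})\le C\Big(d(y_0,y_m)+\sum_{i<m}\eta_i\Big).$$

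Proof:
Define a metric on the indices by $\varrho(i,j)=d(y_i,y_j)+\eta_i+\dots+\eta_{j-1}$ for $i<j$. By hypothesis, $\varrho(j,l)\le\varrho(i,l)$ whenever $i\le j\le l$. Thus the index interval $[i,l]$ has $\varrho$-diameter at most $2\varrho(i,l)$.

Call $i<j<l$ *straight* if $\varrho(i,l)\ge\varrho(j,l)+\frac12\varrho(i,j)$. By Lemma 1(b), any $N$ indices contain a straight triple.

Consider a list $m=j_0>j_1>\dots>j_s$ without straight triples, so that $s<N$. With $A=4N^2+4$, put

$$Q_h=\sum_{g<h}\big[\varrho(j_h,j_g)-\varrho(j_{h-1},j_g)\big],\qquad\Phi=\sum_{h=1}^sA^{N-h}Q_h.$$

Each bracket lies between $0$ and $\varrho(j_h,j_{h-1})$, and the bracket with $g=h-1$ equals the latter. Hence $\varrho(j_h,j_{h-1})\le Q_h\le N\varrho(j_h,j_{h-1})$.

Start from the list $(m)$. Given a list ending at $i+1$, we form one ending at $i$ as follows. If appending $i$ creates no straight triple, append it. Then $\Phi$ grows by at least $\varrho(i,i+1)$.

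Otherwise, let $h$ be the least index such that $(i,j_h,j_g)$ is straight for some $g<h$. Pass to the list $(j_0,\dots,j_{h-1},i)$, which has no straight triple. Then $Q_h$ grows by at least $\frac12\varrho(i,j_h)$, while each deleted $Q_{h'}$, $h'>h$, is at most $2N\varrho(i,j_h)$. So $\Phi$ grows by at least

$$A^{N-h-1}(A/2-2N^2)\varrho(i,j_h)\ge2\varrho(i,j_h)\ge\varrho(i,i+1).$$

When the list ends at $0$, we obtain $\sum_i\varrho(i,i+1)\le\Phi\le2N^2A^N\varrho(0,m)$. ■

## 3 The descent method with angle tolerances

Fix $0<\alpha\le\beta$ and a nonincreasing sequence $\{\varepsilon_k\}_{k\ge1}\subset[0,\pi/2]$. Writing $g^k=\operatorname{grad}f(x^k)$, we admit every $d^k\in T_{x^k}M$ such that

$$\langle g^k,d^k\rangle\le-\alpha\|g^k\|^2,\qquad\|d^k\|\le\beta\|g^k\|,\qquad\angle(d^k,-g^k)\le\varepsilon_k.\tag{5}$$

**Algorithm 1**

**Initialization:** *Choose $x^1\in M$ and $\theta,\tau\in(0,1)$.*

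**Main Step:** *If $g^k=0$, stop. Otherwise take $d^k$ satisfying (5) and set $x^{k+1}=\exp_{x^k}(\theta_kd^k)$, where*

$$\theta_k=\max\{\theta^j:\ j\ge0,\ f(\exp_{x^k}(\theta^jd^k))-f(x^k)\le\tau\theta^j\langle g^k,d^k\rangle\}.\tag{6}$$

**Remark 1** In place of the angle bound, Souza et al require $\langle d^k,w\rangle\ge0$ whenever $f(\exp_{x^k}w)\le f(x^k)$. This applies to small positive multiples of every $w$ with $\langle g^k,w\rangle<0$. Hence $d^k$ is a positive multiple of $-g^k$, which is (5) with $\varepsilon_k=0$.

In what follows the run $\{x^k\}$ is infinite. Put $\nu^k=g^k/\|g^k\|$, $s^k=\theta_kd^k$, $\ell_k=\|s^k\|>0$ and $c=\tau\alpha/\beta^2$. Since $\theta_k\le1$, (5) and (6) give

$$f(x^k)-f(x^{k+1})\ge\tau\alpha\theta_k\|g^k\|^2\ge c\ell_k^2,\qquad\|s^k+\ell_k\nu^k\|\le\varepsilon_k\ell_k.\tag{7}$$

Let $U=\{x:f(x)\le f(x^k)\text{ for all }k\}$. This set contains all minimizers, all cluster points, and all geodesics between its points. Through Proposition 5 we assume $U\ne\emptyset$. Then

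$$e_k=\sum_{j\ge k}\ell_j^2$$

is finite and tends to zero, and $f(x^k)\ge f(z)+ce_k$ for $z\in U$. As $f$ is locally Lipschitz, for each $z\in U$ and all sufficiently small $b>0$,

$$f\le f(x^k)\ \text{ on }\ \bar B(z,be_k)\qquad\text{for every }k.\tag{8}$$

In the next lemma, $W$ is either a ball of radius $r$ from Lemma 1 or, under nonnegative curvature, $W=M$ with $r=\infty$.

**Lemma 3** *Let $x^k,z\in W$, $\ell_k\le r$ and $0\le\rho\le r$. Suppose that $f\le f(x^k)$ on $\bar B(z,\rho)$ and that $v$ points from $x^k$ to $z$. Then*

$$\langle\nu^k,v\rangle\le-\rho/2,\tag{9}$$

$$d(x^{k+1},z)^2\le d(x^k,z)^2+2\ell_k^2+\ell_k\big(2\varepsilon_kd(x^k,z)-\rho\big).\tag{10}$$

*If $x^p,\dots,x^{q-1},z\in W$, $e_p\le r^2$ and $f(z)\le f(x^{q-1})$, then*

$$d(x^q,z)\le d(x^p,z)+\sum_{k=p}^{q-1}\varepsilon_k\ell_k+\sqrt{2(e_p-e_q)}.\tag{11}$$

Proof:
By (3), $\exp_{x^k}(v+\rho\nu^k/2)\in\bar B(z,\rho)$, so (2) gives (9). Inequality (10) follows from (4) with $w=s^k$, together with (7) and (9).

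With $\rho=0$, (10) yields $d(x^{k+1},z)^2\le(d(x^k,z)+\varepsilon_k\ell_k)^2+2\ell_k^2$. By induction,

$$d(x^q,z)\le\big(d(x^p,z)^2+2(e_p-e_q)\big)^{1/2}+\sum_{k=p}^{q-1}\varepsilon_k\ell_k,$$

which implies (11). ■

**Lemma 4** *Put $A_p=\sum_{i\ge0}(2^ip)^{1/2}\varepsilon_{2^ip}^{3/2}$.*

**(a)** *For $\Lambda>0$, the sum of $\varepsilon_k\ell_k$ over all $k\ge p$ with $e_k\le\Lambda\varepsilon_k$ is at most $\sqrt\Lambda\,A_p$.*

**(b)** *If $\sum\varepsilon_k/k<\infty$ and $\mu>0$, the sum of $\varepsilon_k\ell_k$ over all $k$ with $\ell_k\ge\mu e_k$ is finite.*

Proof:
Part (a). Consider the selected indices in $[m,2m)$, where $m=2^ip$. The condition at the first of them shows that the sum of their $\ell_k^2$ is at most $\Lambda\varepsilon_m$. By Cauchy–Schwarz, they contribute at most $\varepsilon_m(m\Lambda\varepsilon_m)^{1/2}$. Now sum over $i$.

Part (b). List the selected indices as $k_1<k_2<\cdots$. From $e_{k_{j+1}}\le e_{k_j}-\mu^2e_{k_j}^2$ we get $1/e_{k_{j+1}}\ge1/e_{k_j}+\mu^2$, so $e_{k_j}\le C/j$. By Cauchy–Schwarz and $k_j\ge j$, the terms with $2^i\le j<2^{i+1}$ contribute at most $\sqrt C\,\varepsilon_{2^i}$. Finally, $\sum_i\varepsilon_{2^i}<\infty$ by Cauchy condensation. ■

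The following fact is standard.

**Proposition 1** *Every cluster point of $\{x^k\}$ is stationary.*

Proof:
Suppose that a subsequence tends to a nonstationary point. Along it, $(x^k,d^k)$ stays in a compact subset of $TM$. Hence $f(\exp_{x^k}(td^k))-f(x^k)=t\langle g^k,d^k\rangle+o(t)$ uniformly, while $\langle g^k,d^k\rangle$ stays below a negative constant. So $\theta_k$ is bounded away from zero along the subsequence. By (7), this contradicts the convergence of $\{f(x^k)\}$. ■

We next improve the summability exponent of the steps from $2$ to $3/2$.

**Proposition 2** *If $\sum\varepsilon_k^3<\infty$ and $\bar x$ is a cluster point, then $x^k\to\bar x$ and $\sum\ell_k^{3/2}<\infty$.*

Proof:
Take $W=B(\bar x,r)$ from Lemma 1. Let $G>0$ bound $\|\operatorname{grad}f\|$ on $\bar B(\bar x,2r)$, and put $b=c/G$. Consider $p<q$ with $e_p\le\min\{1,r^2,r/b\}$ and $x^p,\dots,x^q\in W$. Set

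$$P=\sum_{k=p}^{q-1}\ell_k^{3/2},\qquad E=\sum_{k=p}^{q-1}\varepsilon_k\ell_k.$$

We first bound $P$ independently of $p$ and $q$.

Let $t_k=e_k-e_q$ and $k_0=p$. Let $k_{i+1}$ be the first $k>k_i$ with $t_k\le t_{k_i}/2$. The process ends at some $k_m=q$, and we set $k_{m+1}=q$. Put $y_i=x^{k_i}$ and, for $i<m$,

$$I_i=[k_i,k_{i+1}),\qquad T_i=t_{k_i}\le2^{-i},$$

$$\eta_i=\sum_{k\in I_i}\varepsilon_k\ell_k+\sqrt{2T_i},\qquad R_i=d(y_i,y_{i+2})+\eta_i.$$

Since $\sum_{I_i}\ell_k^2\le T_i$, (11) shows that Lemma 2 applies to $y_0,\dots,y_m$. Hence $\sum_iR_i\le C(1+E)$, with $C$ independent of $p$ and $q$.

For $k\in I_i$ we have $t_k>T_i/2$ and $t_{k_{i+2}}\le T_i/4$. Thus $f(x^k)-f(y_{i+2})\ge cT_i/4$, and (10) applies with $z=y_{i+2}$ and $\rho=bT_i/4$. Also $d(x^k,y_{i+2})\le R_i$, by (11). Summing (10) over $I_i$ gives

$$\frac b4\,T_i\sum_{k\in I_i}\ell_k\le d(y_i,y_{i+2})^2+2T_i+2R_i\sum_{k\in I_i}\varepsilon_k\ell_k\le3R_i^2.$$

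By Cauchy–Schwarz,

$$\sum_{k\in I_i}\ell_k^{3/2}\le\Big(T_i\sum_{k\in I_i}\ell_k\Big)^{1/2}\le(12/b)^{1/2}R_i.$$

Summing over $i$ and using Hölder's inequality,

$$P\le C'(1+E)\le C'\Big(1+\big(\textstyle\sum_k\varepsilon_k^3\big)^{1/3}P^{2/3}\Big).$$

Therefore $P\le C_1$, with $C_1$ independent of $p$ and $q$.

Now use $\ell_q\le1$, Hölder's inequality, and (11) with $z=\bar x$. We obtain, also when $q=p$,

$$d(x^{q+1},\bar x)\le d(x^p,\bar x)+(C_1+1)^{2/3}\Big(\sum_{k\ge p}\varepsilon_k^3\Big)^{1/3}+\sqrt{2e_p}.$$

A suitable choice of $p$ makes the right side as small as we wish. Once it is less than $r$, induction on $q$ keeps all later iterates in $W$. The bounds then hold for every $q$, and both assertions follow. ■

On surfaces, much larger angles are allowed.

**Proposition 3** *Let $n=2$ and $\sum\varepsilon_k/k<\infty$. If $\{x^k\}$ has a cluster point, or if $M$ has nonnegative curvature, then $\{x^k\}$ converges.*

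Proof:
Suppose that the sequence does not converge. There are two cases.

(i) There is a cluster point $z$. We take $W=B(z,r)$ from Lemma 1.

(ii) There is no cluster point and the curvature is nonnegative. We take any $z\in U$ and $W=M$.

Choose $b$ as in (8) with $be_1\le r$, and put $J=\{k:\ell_k\ge be_k/32\}$. By Lemma 4(b), $\sum_J\varepsilon_k\ell_k<\infty$. Note also that $\varepsilon_k\to0$.

We first find $R>0$, an index $p$, and a minimal unit speed geodesic $\gamma:[0,3R]\to U\cap W$ with $\gamma(0)=z$, such that

$$d(x^p,\gamma(R))\le\frac R{200},\qquad\varepsilon_p\le\frac14,\qquad5\sum_{k\in J,\,k\ge p}\varepsilon_k\ell_k+\sqrt{2e_p}\le\frac R{100}.\tag{12}$$

In case (i), since $\ell_k\to0$, every sufficiently small sphere about $z$ contains a cluster point. Choose cluster points $z_j=\exp_z(R_ju_j)$ with $R_j\downarrow0$ and with convergent unit vectors $u_j$. Fix $i<j$ with $3R_j\le R_i<r$ and $\|u_i-u_j\|<1/400$. Put $R=R_j$ and $\gamma(t)=\exp_z(tu_i)$. By (3), $d(z_j,\gamma(R))<R/200$. So (12) holds for a large $p$ with $x^p$ close to $z_j$.

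In case (ii), write $x^k=\exp_z(r_ku_k)$ with $r_k=d(x^k,z)\to\infty$ and $\|u_k\|=1$. Let $u_k\to u$ along a subsequence. Since $f(\exp_z(tu_k))\le f(x^k)$ for $0\le t\le r_k$, the geodesic $\gamma(t)=\exp_z(tu)$ is a ray in $U$. By (3), (12) holds with $R=r_p$ for a large $p$ in the subsequence.

Let $D_k$ be the distance from $x^k$ to $\gamma([0,3R])$. We claim that, if $k\ge p$ and $d(x^k,\gamma(R))\le R/30$, then

$$\ell_k\le4(D_k-D_{k+1})+5\ell_k\mathbf 1_J(k).\tag{13}$$

For $k\in J$ this follows from $D_{k+1}\le D_k+\ell_k$. So let $k\notin J$, put $D=D_k$, and let $\gamma(a)$ be a nearest point to $x^k$. Then $D\le R/30$ and $|a-R|\le R/15$. Let $v_-,v_0,v_+$ point from $x^k$ to $\gamma(0),\gamma(a),\gamma(2a)$.

A vector pointing from $\gamma(a)$ to $x^k$ is orthogonal to $\gamma'(a)$. Hence (4), applied at $\gamma(a)$, gives $\|v_\pm\|^2\le a^2+2D^2$. Applied at $x^k$, it then gives

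$$d(\exp_{x^k}w,\gamma(a\pm a))^2\le a^2+2D^2-2\langle w,v_\pm\rangle+2\|w\|^2.$$

Taking $w=v_0$ yields $\langle v_0,v_\pm\rangle\le2D^2$. Next take $w=(v_++v_-)/4$ and add the two inequalities. The left sides add up to at least $2a^2$, because $\gamma$ is minimal. Therefore $\|v_++v_-\|\le4D$.

By (8) and (9),

$$\langle\nu^k,v_-\rangle\le-be_k/2,\qquad\langle\nu^k,v_+\rangle\le0,\qquad\langle\nu^k,v_0\rangle\le0.$$

It follows that

$$D\ge be_k/8>4\ell_k,\qquad|\langle\nu^k,v_+\rangle|\le4D,\qquad|\langle v_0,v_+\rangle|\le6D^2.$$

As $\|v_+\|\ge a-D\ge27D$, the unit vectors $\nu^k$ and $v_0/D$ have components of modulus at most $1/3$ along $v_+$. In dimension two this forces $|\langle\nu^k,v_0/D\rangle|\ge7/9$. Hence $\langle\nu^k,v_0\rangle\le-3D/4$, and (7) gives $\langle s^k,v_0\rangle\ge\ell_kD/2$. By (4),

$$D_{k+1}^2\le D^2-\ell_kD+2\ell_k^2\le(D-\ell_k/4)^2.$$

This proves (13).

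Suppose now that $x^p,\dots,x^q\in\bar B(\gamma(R),R/30)$. Multiply (13) by $\varepsilon_k$ and sum by parts. Since $\varepsilon_k$ is nonincreasing,

$$\sum_{k=p}^q\varepsilon_k\ell_k\le4\varepsilon_pD_p+5\sum_{k\in J,\,k\ge p}\varepsilon_k\ell_k.$$

By (11) and (12), $d(x^{q+1},\gamma(R))\le R/50$. So the iterates from $x^p$ onward never leave $\bar B(\gamma(R),R/30)$. This ball is compact and does not contain $z$, a contradiction in both cases. ■

The next two propositions establish boundedness in every dimension.

**Proposition 4** *If $M$ has nonnegative curvature and $\sum\varepsilon_k^{3/2}k^{-1/2}<\infty$, then $\{x^k\}$ is bounded and $\sum\varepsilon_k^3<\infty$.*

Proof:
By condensation, $A_1<\infty$. Thus $\sum\varepsilon_k^3\le\sum_i2^i\varepsilon_{2^i}^3\le A_1^2<\infty$.

Fix $z$ and $b$ as in (8), and put $R=\max_{k\le q}d(x^k,z)$. Sum (10), with $\rho=be_k$, up to an index where the maximum is attained. The last term of (10) can be positive only when $e_k\le(2R/b)\varepsilon_k$. By Lemma 4(a),

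$$R^2\le d(x^1,z)^2+2e_1+2R\sqrt{2R/b}\,A_1.$$

This bounds $R$ independently of $q$. ■

**Proposition 5** *Let the curvature of $M$ be bounded below. Suppose that $k\varepsilon_k^2$ is positive and nondecreasing, that $\varepsilon_k=O(k^{-a})$ for some $a>1/3$, and that $\sum(k\varepsilon_k)^{-2}=\infty$. Then $\{x^k\}$ is bounded.*

Proof:
Let $-\kappa^2<0$ be a lower bound for the curvature. Fix $z$ and $b$ as in (8), with $be_1\le1$. Put $r_k=d(x^k,z)$ and $\lambda=2\kappa+1$. We consider only indices so large that $\ell_k\le1$.

Suppose that $r_k\ge2$, and let $v$ point from $x^k$ to $z$. The map $\widetilde{\exp}$ is $e^{\kappa t}$-Lipschitz on the ball of radius $t$. By Theorem 1,

$$\exp_{x^k}\big(v+be_k\,e^{-\kappa(r_k+1)}\nu^k\big)\in\bar B(z,be_k).$$

So (2) gives $\langle\nu^k,v\rangle/r_k\le-be_k\,e^{-\lambda r_k}$.

In the space form, the distance from a point has Hessian at most $C=\kappa\coth\kappa$ outside the unit ball about that point. Theorem 1 therefore also gives $r_{k+1}\le r_k-\langle s^k,v\rangle/r_k+C\ell_k^2$. With $\bar r_k=\max\{r_k,3\}$, we obtain

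$$\bar r_{k+1}\le\bar r_k+C\ell_k^2+\ell_k\big(\varepsilon_k-be_k\,e^{-\lambda\bar r_k}\big)_+.\tag{14}$$

This holds trivially when $r_k<2$.

Put $E_k=\sum_{j\le k}\varepsilon_j\ell_j>0$. We claim that $\liminf E_k/\log k=0$. Otherwise $E_k\ge\delta\sum_{j\le k}1/j$ for all $k$ and some $\delta>0$. Sum by parts against the nonincreasing weights $1/(k\varepsilon_k^2)$. With $\omega_k=1/(k\varepsilon_k)$, this gives

$$\delta\sum_{k\le m}\omega_k^2\le\sum_{k\le m}\omega_k\ell_k\le\Big(e_1\sum_{k\le m}\omega_k^2\Big)^{1/2}\qquad\text{for all }m,$$

contrary to $\sum\omega_k^2=\infty$. The claim and (14) give $\liminf\bar r_k/\log k=0$.

Since $A_p=O(p^{-(3a-1)/2})$, we can choose a large $p$ for which $\Lambda=e^{\lambda(\bar r_p+1)}/b$ satisfies $Ce_p+\sqrt\Lambda A_p\le1$. Suppose that $\bar r_k\le\bar r_p+1$ for $p\le k\le q$. For these $k$, the last term of (14) vanishes unless $e_k\le\Lambda\varepsilon_k$. By Lemma 4(a), $\bar r_{q+1}\le\bar r_p+1$. Induction completes the proof. ■

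We can now state the convergence theorems. In both, $M$ is complete, $f$ is $C^1$ and quasiconvex, and $\{x^k\}$ is an infinite run of Algorithm 1 with nonincreasing tolerances.

**Theorem 2** *Suppose that $\sum\varepsilon_k^3<\infty$, or that $n=2$ and $\sum\varepsilon_k/k<\infty$. If $\{x^k\}$ has a cluster point, then it converges to a stationary point.*

Proof:
Combine Propositions 1, 2 and 3. ■

**Theorem 3** *Assume one of the following.*

**(a)** *The curvature is nonnegative and $\sum\varepsilon_k^{3/2}k^{-1/2}<\infty$.*

**(b)** *The curvature is nonnegative, $n=2$ and $\sum\varepsilon_k/k<\infty$.*

**(c)** *The curvature is bounded below, $k\varepsilon_k^2$ is positive and nondecreasing, $\varepsilon_k=O(k^{-a})$ for some $a>1/3$, and $\sum(k\varepsilon_k)^{-2}=\infty$.*

*If $U\ne\emptyset$, in particular if (1) has a solution, then $\{x^k\}$ converges to a stationary point. If $U=\emptyset$, then $\{x^k\}$ has no cluster point and $f(x^k)\to\inf f$.*

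Proof:
Let $U\ne\emptyset$. Case (b) follows from Propositions 1 and 3. In cases (a) and (c), the sequence is bounded by Proposition 4 or 5, and $\sum\varepsilon_k^3<\infty$. So Theorem 2 applies. The assertion for $U=\emptyset$ follows from the definition of $U$. ■

## 4 Examples

We construct quasiconvex $C^1$ functions with minimum value $0$, together with sequences $\{x^k\}$. With $d^k$ pointing from $x^k$ to $x^{k+1}$ and $\ell_k=\|d^k\|>0$, they will satisfy

$$\|\operatorname{grad}f(x^k)\|=\ell_k,\qquad f(x^k)-f(x^{k+1})\ge\ell_k^2,\qquad\angle(d^k,-\operatorname{grad}f(x^k))\le\tfrac23\varepsilon_k.\tag{15}$$

Such a sequence is a run of Algorithm 1 with $\alpha=1/2$, $\beta=1$ and $\theta_k=1$, for any $\theta$ and $\tau$.

We use two elementary facts.

**(F1)** If $a_k>0$, $\sum a_k=\infty$ and $S_k=S_0+a_1+\dots+a_k$ with $S_0>0$, then $\sum a_k/S_k=\infty$. This is the Abel–Dini theorem.

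**(F2)** Let $t_k\downarrow0$ strictly, $\Delta_k>0$ and $m_k\ge0$. Suppose that $m_k\to0$ and $\Delta_k/(t_k-t_{k+1})\to0$. Then there is a nondecreasing $\phi\in C^1(\mathbb R)$, vanishing on $(-\infty,0]$, with $\phi(t_k)-\phi(t_{k+1})=\Delta_k$ and $\phi'(t_k)=m_k$.

To obtain (F2), choose $\phi'$ on each $[t_{k+1},t_k]$ continuous and nonnegative, with the prescribed end values and integral. It can be kept below the sum of its end values and twice its mean, so it tends to $0$ at the origin.

**Lemma 5** *Let $K_k\subset\mathbb R^n$ be closed convex sets containing $0$. Let $\nu^k$ be an outer unit normal of $K_k$ at $x^k\in\partial K_k$. Suppose that the numbers $\ell_k=\|x^{k+1}-x^k\|$ are positive and square summable, and that*

**(a)** *$K_{k+1}+\bar B(0,\delta_k)\subset K_k$ for some $\delta_k>0$;*

**(b)** *$\ell_k^2/\delta_k(R)\to0$ for every $R>0$, where $\delta_k(R)=\operatorname{dist}(K_{k+1}\cap\bar B(0,R),\mathbb R^n\setminus K_k)\ge\delta_k$.*

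*Then there is a quasiconvex $C^1$ function $f\ge0$ with $f(0)=0$, $\nabla f(x^k)=\ell_k\nu^k$ and $f(x^k)-f(x^{k+1})\ge\ell_k^2$.*

Proof:
The signed distance to $\partial K_k$, negative inside, is

$$\zeta_k(x)=\sup_{\|u\|=1}\ \inf_{y\in K_k}\langle u,x-y\rangle.$$

It is convex and $1$-Lipschitz, and (a) gives $\zeta_{k+1}\ge\zeta_k+\delta_k$.

Fix a smooth nondecreasing $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$, with $\chi'(1/2)>0$. Put $\delta_0=\delta_1$, $\eta_k=\min\{\delta_{k-1},\delta_k,\ell_k\}/100$ and

$$\varphi_k(x)=\frac{\ell_k\eta_k}{\chi'(1/2)}\,\chi\Big(\frac{\operatorname{dist}(x+\eta_k\nu^k,K_k)}{\eta_k}-\frac12\Big).$$

This function is quasiconvex and $C^1$, with $\nabla\varphi_k(x^k)=\ell_k\nu^k$ and $\|\nabla\varphi_k\|\le C\ell_k$. It vanishes where $\zeta_k\le-\eta_k$ and is maximal where $\zeta_k\ge3\eta_k$.

Let $P$ and $Q$ be the mollifications of $\zeta_{k+1}$ and $\zeta_k$ by the standard kernel of radius $\delta_k/100$. They are smooth, convex and $1$-Lipschitz, and $P-Q\ge\delta_k$. Put

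$$\psi_k=\ell_k^2\,\chi\big(P/(P-Q)\big).$$

For $t\in[0,1]$, the set $\{P/(P-Q)\le t\}=\{(1-t)P+tQ\le0\}$ is convex, so $\psi_k$ is quasiconvex. It vanishes where $\zeta_{k+1}\le\delta_k/10$ and equals $\ell_k^2$ where $\zeta_k\ge-\delta_k/10$. Moreover, $\|\nabla\psi_k\|\le C\ell_k^2/(P-Q)$.

Suppose that $\|x\|\le R$ and $\nabla\psi_k(x)\ne0$. Then $x\in K_k\setminus K_{k+1}$, and the projection of $x$ onto $K_{k+1}$ has norm at most $R$. Hence $\zeta_{k+1}(x)-\zeta_k(x)\ge\delta_k(R)$, and so $(P-Q)(x)\ge\delta_k(R)/2$. By (b), $\nabla\psi_k\to0$ locally uniformly.

List the functions $\varphi_1,\psi_1,\varphi_2,\psi_2,\dots$ as $F_1,F_2,\dots$, and set $f=\sum F_j$. The series converges uniformly, and $f(0)=0$. By the bounds above, *if one term is positive at a point, then all later terms are maximal there*. Thus at most one term has a nonzero gradient at any point. It follows that $\sum\nabla F_j$ converges locally uniformly, that $f$ is $C^1$, and that $\nabla f(x^k)=\ell_k\nu^k$.

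Put $M_j=\sum_{i>j}\max F_i$. The same property gives $\{f\le t\}=\{F_j\le t-M_j\}$ for $M_j\le t<M_{j-1}$. These sets are convex. The remaining sublevel sets are their intersection, the empty set and $\mathbb R^n$. So $f$ is quasiconvex.

Finally, $\psi_k$ and all later terms are maximal at $x^k$, while $\psi_k$ and all earlier terms vanish at $x^{k+1}$. This gives the required decrease. ■

**Example 1 (oscillation in $\mathbb R^2$ when $\sum\varepsilon_k/k=\infty$).** Put

$$\sigma_k=\frac{\varepsilon_k}5,\qquad S_k=1+\sum_{j\le k}\frac{\sigma_j}j,\qquad h_k=\frac1{kS_k},\qquad w_k=\sin\Big(\sum_{j<k}\sigma_jh_j\Big),$$

and let $x^k=((-1)^kh_k,w_k)$. Then $\ell_k\le3h_k$ and $h_k-h_{k+1}\ge1/(k(k+1)S_k)$. Hence $\ell_k^2/(h_k-h_{k+1})\le18/S_k\to0$.

Apply (F2) with $t_k=h_k$, $\Delta_k=\ell_k^2$ and $m_k=\ell_k$, and let $f(u,w)=\phi(|u|)$. The angle in (15) is at most $\sigma_k$, so (15) holds. By (F1), $\sum\sigma_kh_k=\infty$, while $\sigma_kh_k\to0$. Thus every point of $\{0\}\times[-1,1]$ is a cluster point.

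The next two examples have a common form in $\mathbb R^3$:

$$x^k=((-1)^kh_k,v_k,w_k),\qquad\xi^k=((-1)^k,\sigma_k,0),\qquad\nu^k=\xi^k/\|\xi^k\|.$$

Here $h_k>0$ is decreasing, $0<\sigma_k\le\varepsilon_k/5$, and both $|v_{k+1}-v_k|$ and $|w_{k+1}-w_k|$ are at most $\sigma_kh_k$. Consequently $h_k\le\ell_k\le3h_k$, $\|\xi^k\|\le2$, and $\angle(d^k,-\nu^k)\le(1+\sqrt2)\sigma_k\le\varepsilon_k/2$. Also,

$$\langle\xi^k,x^j-x^k\rangle\le h_j-h_k+\sigma_k(v_j-v_k)\qquad(j\ge k).\tag{16}$$

Given numbers $\delta_i>0$, we write $Z_k=\bigcup_{j\ge k}\bar B\big(x^j,\sum_{i=k}^{j-1}\delta_i\big)$.

**Example 2 (oscillation in $\mathbb R^3$ when $\sum\varepsilon_k^3=\infty$).** Put $\sigma_k=\varepsilon_k/5$, $S_k=3+\sum_{j\le k}\sigma_j^3$, and

$$h_k=\frac{\sigma_k^2}{S_k},\qquad v_k=\sum_{j\ge k}\frac{\sigma_j^3}{S_j\log^2S_j},\qquad w_k=\sin\Big(\sum_{j<k}\sigma_jh_j\Big).$$

The series for $v_k$ converges by comparison with $\int_3^\infty ds/(s\log^2s)$. By (F1), the cluster points of $\{x^k\}$ form the segment $\{(0,0)\}\times[-1,1]$.

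Let $\delta_k=\sigma_k(v_k-v_{k+1})/2$ and $K_k=\overline{\operatorname{conv}}\,Z_k$. Then $0\in K_k$, and condition (a) of Lemma 5 holds. The right side of (16) is at most $-2\sum_{i=k}^{j-1}\delta_i$, so $\nu^k$ is an outer normal of $K_k$ at $x^k$. Finally,

$$\ell_k^2/\delta_k\le18(\log^2S_k)/S_k\to0,\qquad\sum\delta_k<\infty.$$

Lemma 5 gives a function satisfying (15).

**Remark 2** If $\varepsilon_k$ is a positive constant, however small, the gradient in Example 2 is Hölder continuous of every order less than one. Indeed, for large $k$ we have $\ell_k\asymp1/k$ and $\delta_k\asymp\eta_k\asymp1/(k\log^2k)$. The gradients of $\varphi_k$ and $\psi_k$ have size $O(k^{-1}\log^2k)$ and Lipschitz constants $O(\ell_k/\eta_k+\ell_k^2/\delta_k^2)=O(\log^4k)$. Their Hölder seminorms of any fixed order less than one are therefore uniformly bounded. At most two of them contribute to $\nabla f(x)-\nabla f(y)$.

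**Example 3 (escape in $\mathbb R^3$ when $\sum\varepsilon_k^{3/2}k^{-1/2}=\infty$).** We may assume $\varepsilon_k\to0$, since otherwise we can replace $\varepsilon_k$ by $\min\{\varepsilon_k,k^{-1/3}\}$. Let $\sigma_k$ be the largest integer power of $2$ not exceeding $\varepsilon_k/5$. Let $N_k$ be the last index $j$ with $\sigma_j=\sigma_k$, and put $a_k=(\sigma_k/N_k)^{1/2}$.

The sequence $a_k$ is nonincreasing, and $\sum_{j\ge k}a_j^2\le2\sigma_k$. On a maximal block $(N',N]$ where $\sigma_k$ is constant, $\sum k^{-1/2}\le2(N-N')/\sqrt N$. Hence

$$\sum\sigma_ka_k\ge\tfrac12\sum\sigma_k^{3/2}k^{-1/2}=\infty.$$

Put $S_k=1+\sum_{j\le k}\sigma_ja_j$ and

$$h_k=\frac{a_k}{S_k},\qquad v_k=1,\qquad w_k=\sum_{j<k}\sigma_jh_j.$$

By (F1), $w_k\to\infty$. Now let

$$\rho_k=\frac14\sum_{j\ge k}a_j^2,\qquad\delta_k=\min\Big\{\frac{h_k-h_{k+1}}2,\frac{a_k^2}4\Big\},\qquad K_k=\overline{\operatorname{conv}}\big(\bar B(0,\rho_k)\cup Z_k\big).$$

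Condition (a) of Lemma 5 holds. By (16) and $\langle\xi^k,-x^k\rangle\le-\sigma_k\le-2\rho_k$, the vector $\nu^k$ is an outer normal of $K_k$ at $x^k$.

To check (b), consider $y=\lambda y'+(1-\lambda)y''$ with $y'\in\bar B(0,\rho_{k+1})$, $y''\in\operatorname{conv}Z_{k+1}$ and $\lambda\in[0,1]$. All the radii are at most $1$, so the third coordinate of $y$ is at least $(1-\lambda)w_{k+1}-1$. For large $k$, the condition $\|y\|\le R+1$ therefore forces $\lambda\ge1/2$, and hence $\bar B(y,a_k^2/8)\subset K_k$.

Passing to the closure gives $\delta_k(R)\ge a_k^2/8$ for large $k$, whereas $\ell_k^2\le9a_k^2/S_k^2$. So Lemma 5 applies. The resulting function has a minimizer, but $\|x^k\|\to\infty$.

**Example 4 (escape in the hyperbolic plane when $\sum(k\varepsilon_k)^{-2}<\infty$).** We use the half-plane $\{(u,y):y>0\}$ with metric $(du^2+dy^2)/y^2$, in which angles are Euclidean. Put

$$\omega_k=\frac1{k\varepsilon_k},\qquad t_k=\Big(\sum_{j\ge k}\omega_j^2\Big)^{1/2},\qquad u_k=2\sum_{j\ge k}\frac{\omega_j}j,\qquad x^k=(u_k,1/k).$$

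Monotonicity of $\varepsilon_k$ gives $t_k^2\ge1/(4k\varepsilon_k^2)$. Hence $k\varepsilon_k^2\to\infty$, that is, $\omega_k=o(\varepsilon_k)$. By Cauchy–Schwarz, $q_k:=u_k^2+k^{-2}=o(1/k)$. Also $\omega_k^2/(2t_k)\le t_k-t_{k+1}\le\omega_k$.

The Euclidean chord from $x^k$ to $x^{k+1}$ has length $O(\omega_k/k)$ and makes an angle at most $\varepsilon_k/2$ with $(-1,0)$. The geodesic between these points is a circular arc of radius at least $1/k$. Therefore $\ell_k=O(\omega_k)$, and $d^k$ makes an angle at most $\varepsilon_k/2+O(\omega_k)$ with $(-1,0)$.

Put $a_k=u_k-t_kq_k$, which tends to $0$. By the estimates above,

$$a_k-a_{k+1}=\frac{2\omega_k}k-(t_k-t_{k+1})q_k-t_{k+1}(q_k-q_{k+1})=(2+o(1))\frac{\omega_k}k.$$

Thus $(a_k-a_{k+1})/(t_k-t_{k+1})$ is eventually positive and is $O(t_k\varepsilon_k)$. By (F2), there is a nondecreasing $C^1$ function $A$, vanishing on $(-\infty,0]$, with $A(t_k)=a_k$ and $A'(t_k)=0$ for large $k$.

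Define $T(u,y)$ as the unique real solution $t$ of

$$u=A(t)+t(u^2+y^2).$$

By the implicit function theorem, $T$ is $C^1$. Its sublevel set $\{T\le t\}=\{u\le A(t)+t(u^2+y^2)\}$ is a hyperbolic half-plane or the whole plane. So $T$ is quasiconvex.

For large $k$ we have $T(x^k)=t_k$, and the Euclidean gradient of $T$ at $x^k$ is $(1-2t_ku_k,-2t_k/k)/q_k$. Its angle with $(1,0)$ is $o(1/k)=o(\varepsilon_k)$. The hyperbolic gradient has norm $\|\operatorname{grad}T(x^k)\|\sim1/(kq_k)\to\infty$.

Since $\ell_k^2/(t_k-t_{k+1})=O(t_k)$, we may apply (F2) again, with $\Delta_k=\ell_k^2$ and $m_k=\ell_k/\|\operatorname{grad}T(x^k)\|$. The function $f=\phi\circ T$ is quasiconvex and $C^1$, vanishes on $\{u\le0\}$, and satisfies (15) for all large $k$.

Discard the earlier indices and relabel. This preserves (15), because the tolerances are nonincreasing. The resulting run tends to the ideal point $(0,0)$.

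Taking products with Euclidean factors, on which $f$ does not depend, we obtain the following.

**Theorem 4** *Let $\{\varepsilon_k\}\subset(0,\pi/2]$ be nonincreasing, and let $\alpha=1/2$ and $\beta=1$. In each case below there are a quasiconvex $C^1$ function on $M$ that has a minimizer, and a run of Algorithm 1 with the stated behavior.*

**(a)** *If $\sum\varepsilon_k/k=\infty$ and $M=\mathbb R^2$, the run is bounded and does not converge.*

**(b)** *If $\sum\varepsilon_k^3=\infty$ and $M=\mathbb R^n$, $n\ge3$, the run is bounded and does not converge.*

**(c)** *If $\sum\varepsilon_k^{3/2}k^{-1/2}=\infty$ and $M=\mathbb R^n$, $n\ge3$, the run has no cluster point.*

**(d)** *If $\sum(k\varepsilon_k)^{-2}<\infty$ and $M=\mathbb H^2\times\mathbb R^{n-2}$, $n\ge2$, the run has no cluster point.*

## 5 Final remarks

For solvable $C^1$ quasiconvex problems, the admissible deviation from the negative gradient depends on both dimension and curvature. By Theorems 3 and 4, the tolerances $\varepsilon_k=k^{-a}$, $a\ge0$, guarantee full convergence exactly when:

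- $a>0$, on surfaces of nonnegative curvature;
- $a>1/3$, under nonnegative curvature in dimension at least three;
- $a\ge1/2$, on the class of manifolds with curvature bounded below.

By Remark 2, the sufficient descent inequalities alone do not guarantee convergence, even for bounded runs and Hölder continuous gradients. We have not found the exact condition under a lower curvature bound for tolerances that violate the regularity hypotheses of Theorem 3(c).

## References

Bento, G. C., Cruz Neto, J. X. and Oliveira, P. R. (2011), Convergence of inexact descent methods for nonconvex optimization on Riemannian manifolds, arXiv:1103.4828.

Bolte, J. and Pauwels, E. (2022), Curiosities and counterexamples in smooth convex optimization, *Math. Program.*, 195, 553-603.

Bonettini, S. and Prato, M. (2015), New convergence results for the scaled gradient projection method, *Inverse Problems*, 31, 095008.

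Cheeger, J. and Ebin, D. G., *Comparison Theorems in Riemannian Geometry*, North-Holland, 1975.

Daniilidis, A., Deville, R., Durand-Cartagena, E. and Rifford, L. (2018), Self-contracted curves in Riemannian manifolds, *J. Math. Anal. Appl.*, 457, 1333-1352.

Dussault, J. P. (2000), Convergence of implementable descent algorithms for unconstrained optimization, *J. Optim. Theory Appl.*, 104, 739-750.

Ferreira, O. P., Louzeiro, M. S. and Prudente, L. F. (2019), Gradient method for optimization on Riemannian manifolds with lower bounded curvature, *SIAM J. Optim.*, 29, 2517-2541.

Kiwiel, K. C. (2001), Convergence and efficiency of subgradient methods for quasiconvex minimization, *Math. Program.*, 90, 1-25.

Kiwiel, K. C. and Murty, K. (1996), Convergence of the steepest descent method for minimizing quasiconvex functions, *J. Optim. Theory Appl.*, 89, 221-226.

Papa Quiroz, E. A., Quispe, E. M. and Oliveira, P. R. (2008), Steepest descent method with a generalized Armijo search for quasiconvex functions on Riemannian manifolds, *J. Math. Anal. Appl.*, 341, 467-477.

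Souza, S. S., Santos, P. S. M. and Cruz Neto, J. X., A descent algorithm for quasiconvex optimization over Riemannian manifold, Universidade Federal do Piauí.

Wang, J., Wang, X., Li, C. and Yao, J.-C. (2021), Convergence analysis of gradient algorithms on Riemannian manifolds without curvature constraints and application to Riemannian mass, *SIAM J. Optim.*, 31, 172-199.

Zolotov, V. (2018), Sets with small angles in self-contracted curves, arXiv:1804.00234.
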